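# Decentralized Kernel PCA with Four Samples per Node: Near-Central Accuracy and the Price of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel PCA on a network where raw data travel one hop only, so that the kernel can be evaluated only between nearby nodes. Consensus methods ask every node to approximate the principal component within the span of its own $n$ samples, which leaves an error floor as the network grows. We show that the floor disappears if the local solutions are instead required to add up to the principal component. On every connected network, for every bounded kernel with a spectral gap, four samples per node give mean squared error $N^{-1+o(1)}$, where $N$ is the total sample size. We also identify the $o(1)$ term. Let $\lambda$ be the size of the leading eigenvalue. On networks of bounded degree with $n\lambda$ small, the minimax risk is
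$$\frac1N\exp\left\{\frac{\log N}{2\log\log N}\Big(\log\frac1{n\lambda}+O(1)\Big)\right\},$$
even with unlimited rounds of communication. Once $n\lambda$ exceeds a constant depending on the relative gap, the extra factor vanishes and the central rate $1/N$ is attained.

## 1 Introduction

Kernel principal component analysis (kPCA) [2] sends samples $x_1,\dots,x_N$ into a separable Hilbert space by a feature map $\phi$ and solves
$$\max_w\ \sum_{i=1}^N\big(w^\top\phi(x_i)\big)^2\quad\text{s.t. }\|w\|=1.\tag{1}$$
The map is accessed only through the kernel $\mathcal K(x,x')=\phi(x)^\top\phi(x')$. For i.i.d. samples with a spectral gap, the solution estimates the leading eigenvector $u$ of $\Sigma=\mathbb E\,\phi(x)\phi(x)^\top$ with squared error $O(1/N)$ [3].

Suppose now that the samples are spread over $J$ nodes and that node $j$ holds a set $X_j$ of $n$ samples. He, Yang, Shi and Huang [1] pointed out that ordinary consensus fails here, because node $j$ can represent only vectors in $\mathrm{span}\{\phi(X_j)\}$. They let neighbors exchange data once and ask each node for the projection of the global solution onto its span. Their cost per node and iteration does not depend on $J$, and they compare their output with (1) experimentally.

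The statistical question behind that comparison is whether a network of small nodes, seeing only nearby kernel blocks, can be as accurate as (1). There are two obstacles. The distance from $u$ to a local span does not shrink as $J$ grows. Moreover, on a ring only $O(N)$ of the $N^2$ kernel entries are available anywhere in the network.

We keep the data exchange and the local solutions $w_j=\phi(X_j)\alpha_j$ of [1], but we require the sum $\sum_jw_j$ to be accurate. The contributions are as follows.

- We give an algorithm based on Fredholm's determinant whose risk is $N^{-1+o(1)}$ on every connected network with $n\ge4$. On rings it also handles arbitrarily heterogeneous nodes drawn from a common population.
- We prove that its subpolynomial loss is unavoidable on every network of bounded degree when $n\lambda$ is small. The two bounds have the same exponent, including its leading constant.
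- We give a second algorithm that removes the loss when $n\lambda$ is large. For fixed degree and relative gap, the critical local sample size is therefore of order $1/\lambda$, whatever the number of nodes.

Section 2 reviews related work, and Section 3 states the model and the main theorem. Section 4 presents the algorithms, Section 5 analyzes them, and Section 6 proves the lower bound. Section 7 concludes.

## 2 Related works

For distributed linear PCA, the average of sign-aligned local eigenvectors has squared error of order $1/(nJ)+1/n^2$, up to logarithms, and the second term is unavoidable for that estimator [4]. Averaged local projectors are also biased for general distributions [5]. Multi-round methods remove the bias, with a fusion center [4], [6] or by gossip [7], but they transmit explicit vectors of the feature space.

Kernel methods usually obtain such vectors from a common dictionary of representative points [8], Nyström landmarks [9] or random features [10]. For kernels of infinite rank, the dictionary grows with the required accuracy. The method of [1] needs no dictionary but comes with no statistical guarantee. We know of no published method in its model that has been shown to be consistent for fixed $n$.

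Kernel PCA from a sparsified kernel matrix goes back to [11]. With a bounded number of random entries per row, the estimators of [12] reach a constant correlation with the eigenvectors of a low-rank matrix above a detection threshold. Low-rank completion from overlapping blocks is studied in [13]. These works estimate vectors indexed by the samples. Our target lies in feature space, and it can be estimated consistently without any threshold or rank condition.

Several of our tools are known. Unbiased estimation of spectral moments by products along cycles appears in [14], [15]. The determinant formula is Fredholm's [16]. Neumann series with independent sample factors are used in [17], and local preconditioning in [4]. Lemma 7 is a mean-square version of the Davis–Kahan argument [18]. Hiding a bit in a long parity is familiar from streaming lower bounds [19].

## 3 The additive representation

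### 3.1 Problem background and notations

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $\Pi=uu^\top$.

**Assumption 1.** The network is connected, the $N=nJ$ samples are i.i.d., and $\mathcal K(x,x)\le1$ for all $x$.

**Assumption 2.** For known $\lambda\in(0,1]$, $\rho\in[1/2,1)$ and $\beta\ge1$,
$$\lambda\le\lambda_1\le2\lambda,\qquad\lambda_2\le\rho\lambda,\qquad\sum_i(\lambda_i/\lambda)^{1/\beta}\le1/\lambda .$$

For $\beta=1$ the last condition is automatic, so every distribution with a simple leading eigenvalue is covered. Larger $\beta$ expresses polynomial eigenvalue decay. When $\mathcal K(x,x)\equiv1$, the number $1/\lambda_1$ is the effective rank of $\Sigma$.

To fix the sign of $u$, all nodes know one deterministic *anchor* point $y$. Put $h=\phi(y)$. The target is $\Pi h=(u^\top h)u$. If $u^\top h\ne0$, any nonzero estimate $\hat w$ satisfies $\sin\angle(\hat w,u)\le\|\hat w-\Pi h\|/|u^\top h|$.

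Two samples are *linked* if their nodes are at distance at most two. After neighbors exchange data, these are exactly the pairs held by a common node. A *local method* is any possibly randomized rule that computes $\alpha_1,\dots,\alpha_J\in\mathbb R^n$ from the kernel values of linked pairs and the values $\mathcal K(x_i,y)$. Rounds, message lengths and computation are unrestricted.

The algorithm of [1] is a local method. Methods that forward raw data further, or that use an explicit feature map, are not.

### 3.2 Why projections are not enough

Let $P_j$ be the projector onto $\mathrm{span}\{\phi(X_j)\}$. The law of $P_ju$ does not depend on $J$, so individual projections do not improve with the network. Averaging them does not repair this.

**Proposition 1.** *There is a distribution such that, for every $n\ge2$, the limit of $J^{-1}\sum_jP_ju$ as $J\to\infty$ is not parallel to $u$.*

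*Proof.* Let $\phi(x)$ equal $a$ or $a'$ with probabilities $2/3$ and $1/3$, where $a,a'$ are unit vectors in the plane, neither parallel nor orthogonal. The limit is $(\mathbb EP_j)u$, and $\mathbb EP_j$ is a multiple of the identity plus $(2/3)^naa^\top+(1/3)^na'a'^\top$. A common eigenvector of $\mathbb EP_j$ and $\Sigma$ would be an eigenvector of both $aa^\top$ and $a'a'^\top$. No such vector exists. ∎

### 3.3 What can the network learn?

We judge a local method by the sum of its local solutions:
$$\hat w=\sum_{j=1}^J\phi(X_j)\alpha_j,\qquad\mathcal R_N=\inf_{\text{local methods}}\ \sup\ \mathbb E\|\hat w-\Pi h\|^2 .$$
The supremum is over kernels, distributions and anchors satisfying Assumptions 1 and 2. The solution of (1) has the same additive form. Evaluating either one at a new point requires broadcasting that point and summing one scalar per node.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Fix $\lambda,\rho,\beta$ and $n\ge4$, let $J\to\infty$ along any sequence of connected networks, and put*
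$$\kappa_N=\frac{\log N}{2\beta\log\log N}.$$

*(a) In all cases,*
$$\mathcal R_N\le\frac1N\Big(16+\frac{64}{n\lambda}\Big)^{(1+o(1))\kappa_N}=N^{-1+o(1)}.$$

*(b) If all degrees are at most a fixed $\Delta$ and $n\Delta^2\lambda\le c$, then*
$$\mathcal R_N\ge\frac1N\Big(\frac{2c}{n\Delta^2\lambda}\Big)^{(1-o(1))\kappa_N}.$$

*(c) If $n\lambda(1-\rho)^2\ge C$, then for all large $J$,*
$$\mathcal R_N\le\frac{36}{(1-\rho)^2\lambda N}.$$

In the regime of (b), the first two parts give, for large $N$,
$$\log(N\mathcal R_N)=\kappa_N\Big(\log\frac1{n\lambda}+O(\log2\Delta)\Big),$$
with an absolute implied constant. Thus $N\mathcal R_N$ diverges below a local sample size of order $1/\lambda$ and stays bounded above it.

## 4 Decentralized algorithms for kPCA

### 4.1 Algorithms

We first arrange the data of an arbitrary network in a cycle.

**Lemma 3.** *Let $m\ge1$ and $n\ge2m$. There are $M=2mJ$ disjoint blocks $B_t$, indexed by $t\in\mathbb Z/M\mathbb Z$, each consisting of $b=\lfloor n/(2m)\rfloor$ samples of one node, such that the samples of any $m+1$ consecutive blocks are pairwise linked.*

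*Proof.* Traverse a spanning tree depth first. List each node when it is first entered and again when it is finally left. Cyclically consecutive entries are equal, parent and child, or siblings, so they are at distance at most two. Replace each entry by $m$ blocks of that node. Any $m+1$ consecutive blocks come from one entry or from two consecutive entries. ∎

Write $C_t=b^{-1}\phi(B_t)\phi(B_t)^\top$ and $K_{t,t'}=\phi(B_t)^\top\phi(B_{t'})$. Put $S=\Sigma/\lambda$, with eigenvalues $\mu_i=\lambda_i/\lambda$.

A product of $l$ consecutive operators $C_t/\lambda$ can be applied locally and is unbiased for $S^l$. Its variance may grow exponentially in $l$. Since the power method needs $l$ of order $\log N$, its error bound loses a power of $N$. We use instead the Fredholm determinant
$$D(z)=\prod_i(1-z\mu_i)=\sum_{j\ge0}d_jz^j .$$
Its coefficients decay factorially, so products of length about $\kappa_N$ suffice. Set $f_0=\exp\{-1/((1-\rho)\lambda)\}$ and $a_{\max}=e^{1/\lambda}/f_0$.

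> **Algorithm 1** (blocks from Lemma 3 with $m=2$; depth $k$).
>
> 1. Compute $v_{t,1}=\mathcal K(B_t,y)/(b\lambda)$ and $v_{t,l}=K_{t,t+1}v_{t+1,l-1}/(b\lambda)$ for $2\le l\le k$.
> 2. For each $t$ and $l\le k$, order the indices $t,\dots,t+l-1$ as $t_1,\dots,t_l$, with even offsets increasing and then odd offsets decreasing. Compute the network average
> $$\hat p_l=\frac1M\sum_t(b\lambda)^{-l}\operatorname{tr}\big(K_{t_1,t_2}K_{t_2,t_3}\cdots K_{t_l,t_1}\big).$$
> 3. Set $\hat d_0=1$ and $\hat d_j=-j^{-1}\sum_{l=1}^j\hat p_l\hat d_{j-l}$. Put $\hat D(z)=\sum_{j\le k}\hat d_jz^j$.
> 4. Let $\hat\zeta$ be the smallest minimizer of $|\hat D|$ on $[1/2,1]$, and let $\hat F=\max\{f_0,-\hat\zeta\hat D'(\hat\zeta)\}$.
> 5. Let $\hat a_l$ be $\hat F^{-1}\sum_{j=l}^k\hat\zeta^j\hat d_{j-l}$, clipped to $[-a_{\max},a_{\max}]$.
> 6. Give block $t$ the coefficient vector $M^{-1}\sum_{l=1}^k\hat a_lv_{t,l}$.

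In step 2, cyclically adjacent indices differ by at most two, so only linked pairs are used.

Larger blocks can precondition the products and make them contract. Put
$$\tau=\frac{(1+\rho)\lambda}2,\qquad\delta=\frac{(1-\rho)\lambda}2,\qquad z=\tau+i\xi .$$
The spectrum of $\Sigma$ avoids $(\tau-\delta,\tau+\delta)$. Integrating on each eigenspace gives
$$\Pi=\frac1{2\pi}\int_{-\infty}^\infty\big(z^{-1}-(z-\Sigma)^{-1}\big)\,d\xi.\tag{2}$$

> **Algorithm 2** (blocks from Lemma 3 with $m=3$; depth $k$).
>
> 1. Form $\tilde C_t$ by moving each eigenvalue of $C_t$ in $(\tau-\delta/2,\tau+\delta/2)$ to the nearer endpoint, with ties moved up.
> 2. Put $R_t=(z-\tilde C_t)^{-1}$ and $A_t=R_t(C_{t+1}-\tilde C_t)$.
> 3. Define $Y_t^{(0)}=R_t$ and $Y_t^{(l)}=R_t+A_tY_{t+2}^{(l-1)}$.
> 4. Output
> $$\hat w=\frac1M\sum_t\frac1{2\pi}\int_{-\infty}^\infty\big(z^{-1}-Y_t^{(k)}\big)h\,d\xi .$$

### 4.2 Discussion

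Algorithm 2 is also a local method. The vector $(z^{-1}-Y_t^{(l)})h$ lies in the complex span of the features of blocks $t$ and $t+1$. Its update uses only kernel values among blocks $t,\dots,t+3$ and the anchor. The integrand is rational in $\xi$ and is $O(\xi^{-2})$. The integral is real by conjugation symmetry.

Both algorithms use $O(n^2)$ kernel evaluations per block. Each block needs the kernel matrices of $O(k)$ consecutive blocks. These can be relayed in $O(k)$ rounds with $O(n^2)$ numbers per edge and round, because the traversal uses each tree edge twice. Algorithm 1 also averages $k$ scalars over the network, and Algorithm 2 needs no global step. The depth will be about $\kappa_N$ for the first algorithm and $O(\log N)$ for the second.

## 5 Error analysis

For a random operator $Y$, define
$$\|Y\|_\star=\sup_{\|v\|\le1}\big(\mathbb E\|Yv\|^2\big)^{1/2},$$
where $v$ is deterministic. Conditioning shows that $\|YY'\|_\star\le\|Y\|_\star\|Y'\|_\star$ for independent $Y,Y'$. If $\|Y\|\le r$ surely, then $\|YY'\|_\star\le r\|Y'\|_\star$ without independence. For a random vector we write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$.

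Put $E_t=C_t-\Sigma$. Under Assumption 1 we have $\mathbb EE_t^2\preceq\Sigma/b$, so
$$\|E_t\|_\star\le\sigma\quad\text{with}\quad\sigma^2=2\lambda/b.\tag{3}$$

### 5.1 Arbitrary local sample size

**Theorem 4.** *Suppose that $\mathcal K(x,x)\le1$, that the blocks are i.i.d., that $\Sigma=\mathbb EC_t$ satisfies Assumption 2, and that $\|E_t\|_\star\le\sigma$. If $M\ge k$, then Algorithm 1 satisfies*
$$\mathbb E\|\hat w-\Pi h\|^2\lesssim\frac{k^5}M\Big(16+\frac{4\sigma^2}{\lambda^2}\Big)^k+k^24^k\eta_0^2,\qquad\eta_0=\sum_{j>k}j\Big(\frac{\lambda^{-j}}{j!}\Big)^\beta .$$
*Here and in the proof, implied constants depend only on $\lambda$ and $\rho$.*

The output is $\hat w=\sum_l\hat a_l\hat v_l$, where $\hat v_l=M^{-1}\sum_t\phi(B_t)v_{t,l}$. We first control the sampling errors. Let $p_l=\operatorname{tr}S^l$ and $g^2=4+\sigma^2/\lambda^2$.

**Lemma 5.** *For $l\le k$,*
$$\mathbb E\|\hat v_l-S^lh\|^2\le\frac{2l\,g^{2l}}M,\qquad\mathbb E(\hat p_l-p_l)^2\le\frac{2l\,g^{2l}}{\lambda^2M}.$$

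*Proof.* Since $\mathbb EC_t^2=\Sigma^2+\mathbb EE_t^2$, we have $\|C_t/\lambda\|_\star\le g$. The $t$-th summand of $\hat v_l$ is $\lambda^{-l}C_t\cdots C_{t+l-1}h$. It has mean $S^lh$ and $L^2$ norm at most $g^l$.

The $t$-th summand of $\hat p_l$ is $\lambda^{-l}\operatorname{tr}(C_{t_1}\cdots C_{t_l})$, which has mean $p_l$. It equals $(b\lambda)^{-1}\sum_{x\in B_t}\phi(x)^\top Y\phi(x)$, where $Y$ is independent of $B_t$ and $\|Y\|_\star\le g^{l-1}$. Its $L^2$ norm is therefore at most $g^l/\lambda$.

In both averages, summands with disjoint windows of blocks are independent, and each window meets at most $2l-1$ windows. The bounds follow. ∎

*Proof of Theorem 4.* The number $|d_j|$ is the $j$-th elementary symmetric function of the $\mu_i$. Hence
$$|d_j|\le\Big(\sum_{i_1<\dots<i_j}(\mu_{i_1}\cdots\mu_{i_j})^{1/\beta}\Big)^\beta\le\Big(\frac{\lambda^{-j}}{j!}\Big)^\beta.\tag{4}$$
Since $\operatorname{tr}\Sigma\le1$, this also holds with $\beta$ replaced by $1$. In particular $\sum_j|d_j|\le e^{1/\lambda}$ and $\sum_jj^2|d_j|\lesssim1$.

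Let $\zeta=1/\mu_1\in[1/2,1]$ and $F(z)=\prod_{i\ge2}(1-z\mu_i)$. The inequality $1-x\ge e^{-x/(1-\rho)}$ on $[0,\rho]$ gives $F\ge f_0$ on $[0,1]$. Thus
$$|D(z)|\ge f_0|z-\zeta|\ \text{ on }[0,1],\qquad-\zeta D'(\zeta)=F(\zeta).\tag{5}$$

Consider the operator $H_j=\sum_{l=1}^jd_{j-l}S^l$. Its eigenvalue on the $i$-th eigenvector is the coefficient of $z^j$ in $z\mu_i\prod_{i'\ne i}(1-z\mu_{i'})$, so $\|H_j\|\le|d_j|$. At $z=\zeta$ this function equals $F(\zeta)$ for $i=1$ and vanishes for every other $i$. This gives Fredholm's identity
$$\sum_{j\ge1}\zeta^jH_j=F(\zeta)\,\Pi .$$
Define $a_l=F(\zeta)^{-1}\sum_{j=l}^k\zeta^jd_{j-l}$. Then $|a_l|\le a_{\max}$, and truncating the identity gives
$$\Big\|\sum_{l=1}^ka_lS^l-\Pi\Big\|\le\eta_0/f_0.\tag{6}$$

Let $\eta=\sum_{l\le k}|\hat p_l-p_l|$. We claim that
$$|\hat a_l-a_l|\lesssim k(\eta+\eta_0).\tag{7}$$
For $\eta>1$ this follows from clipping, so suppose $\eta\le1$.

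As formal power series, $D(z)=\exp(-\sum_lp_lz^l/l)$. The recursion in step 3 therefore makes $\hat D$ the truncation to degree $k$ of
$$D(z)\exp\Big(-\sum_{l\le k}(\hat p_l-p_l)z^l/l\Big).$$
It follows that $\sum_{j\le k}|\hat d_j-d_j|\le e^{1/\lambda}(e^\eta-1)\lesssim\eta$. On $[0,1]$ we obtain
$$|\hat D-D|\lesssim\eta+\eta_0,\qquad|\hat D'-D'|\lesssim k(\eta+\eta_0).$$

Because $|\hat D(\hat\zeta)|\le|\hat D(\zeta)|$ and $D(\zeta)=0$, (5) yields $|\hat\zeta-\zeta|\lesssim\eta+\eta_0$. The function $zD'(z)$ has Lipschitz constant $\lesssim1$ on $[0,1]$, so $|\hat F-F(\zeta)|\lesssim k(\eta+\eta_0)$. The numerators of $\hat a_l$ and $a_l$ differ by $\lesssim\eta+k|\hat\zeta-\zeta|$. Both denominators are at least $f_0$, and clipping cannot increase the error. This proves (7).

Combining (6), (7) and $\|S\|\le2$, we get
$$\|\hat w-\Pi h\|\lesssim\sum_{l\le k}\|\hat v_l-S^lh\|+k2^k(\eta+\eta_0).$$
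Lemma 5 and Minkowski's inequality finish the proof. ∎

*Proof of Theorem 2(a).* Fix $\varepsilon>0$ and take $k=\lceil(1+\varepsilon)\kappa_N\rceil$. Then
$$\log\eta_0=-\beta k\log k+O(k)=-\tfrac12(1+\varepsilon+o(1))\log N,$$
so the second term in Theorem 4 is $o(1/N)$. In the first term, use (3), $b\ge n/8$ and $M=4N/n$. Finally let $\varepsilon\downarrow0$. ∎

**Heterogeneous nodes.** Theorem 4 does not need independence within a block. Suppose each node draws its own distribution independently from an arbitrary population and then samples from it. On a network with a Hamiltonian cycle, use one block per node. Since $C_t^2\preceq C_t$, we may take $\sigma^2=2\lambda$. If the pooled covariance satisfies Assumption 2, the risk is $J^{-1+o(1)}$ for every $n\ge1$. This holds even if each node's features lie on a single line.

### 5.2 Local sample size above the threshold

Let $\Pi_{\rm gt}$ be the leading projector of central kPCA on the $Mb$ samples in the blocks. These are all $N$ samples when $6$ divides $n$.

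**Theorem 6.** *Under Assumptions 1 and 2, suppose that $\sigma=\sqrt{2\lambda/b}\le\delta/12$, that $2^k\ge12\sqrt M$, and that $M\ge4k$. Put $\epsilon_N=\sigma/(\delta\sqrt M)$. Then Algorithm 2 satisfies*
$$\|\hat w-\Pi h\|_{L^2}\le\tfrac32\epsilon_N,\qquad\|\hat w-\Pi_{\rm gt}h\|_{L^2}\le\frac{12\sigma}\delta\,\epsilon_N+\frac{14}{\delta^2Mb}.$$

If $n\to\infty$, however slowly compared with $J$, the second bound is $o(N^{-1/2})$. The network then agrees with central kPCA to first order. The proof needs one lemma.

**Lemma 7.** $\|\tilde C_t-\Sigma\|_\star\le2\sigma$.

*Proof.* Let $Q$ be the spectral projector of $C_t$ for $(\tau-\delta/2,\tau+\delta/2)$. Then
$$Q=(C_t-\tau)Q(\Sigma-\tau)^{-1}-QE_t(\Sigma-\tau)^{-1}.$$
Since $\|(C_t-\tau)Q\|\le\delta/2$ and $\|(\Sigma-\tau)^{-1}\|\le1/\delta$, we get $\|Q\|_\star\le\frac12\|Q\|_\star+\sigma/\delta$. Therefore $\|\tilde C_t-C_t\|_\star\le\frac\delta2\|Q\|_\star\le\sigma$. Now apply (3). ∎

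*Proof of Theorem 6.* Let $G=(z-\Sigma)^{-1}$ and $r=(\delta^2/4+\xi^2)^{-1/2}$. Both $G$ and $R_t$ have norm at most $r$, and $R_t-G=R_t(\tilde C_t-\Sigma)G$. By Lemma 7,
$$\|A_t\|_\star\le3\sigma r\le\tfrac12,\qquad\|R_t-G\|_\star\le2\sigma r^2 .$$
The same identity gives $R_t+A_tG-G=R_tE_{t+1}G$. Unrolling the recursion, we obtain
$$Y_t^{(k)}-G=\sum_{l=0}^{k-1}A_tA_{t+2}\cdots A_{t+2l-2}\,R_{t+2l}E_{t+2l+1}G+A_tA_{t+2}\cdots A_{t+2k-2}(R_{t+2k}-G).$$

The $l$-th term has $\star$-norm at most $(3\sigma r)^l\sigma r^2$. Subtracting $GE_{t+1}G$ from the term $l=0$ leaves $\star$-norm at most $2\sigma^2r^3$.

Each of these terms has conditional mean zero given all blocks except the last one in its window. Since $M\ge4k$, of any two distinct windows of equal length, one has its last block outside the other. For fixed $l$, the terms applied to $h$ are thus orthogonal in $L^2$, and averaging over $t$ gains a factor $M^{-1/2}$.

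The final remainder has $\star$-norm at most $12\cdot2^{-k}\sigma^2r^3$. With $\bar E=M^{-1}\sum_tE_t$, summing these bounds gives
$$\Big\|\Big(\frac1M\sum_tY_t^{(k)}-G-G\bar EG\Big)h\Big\|_{L^2}\le\frac{9\sigma^2r^3}{\sqrt M}.$$
Put $\mathcal L=-\frac1{2\pi}\int G\bar EG\,d\xi$. Using (2), $\int r^3d\xi=8/\delta^2$ and $\int\|G\|^2d\xi\le\pi/\delta$, we find
$$\|\hat w-\Pi h-\mathcal Lh\|_{L^2}\le\frac{12\sigma}\delta\epsilon_N,\qquad\|\mathcal Lh\|_{L^2}\le\tfrac12\epsilon_N.\tag{8}$$
This proves the first bound.

For the second bound, we have
$$\|\Pi_{\rm gt}-\Pi-\mathcal L\|\le5\|\bar E\|^2/\delta^2 .$$
When $\|\bar E\|\le\delta/2$, this follows from (2) applied to $\Sigma+\bar E$ and the second-order resolvent identity. Otherwise it follows from $\|\Pi_{\rm gt}-\Pi\|\le1$ and $\|\mathcal L\|\le\|\bar E\|/(2\delta)$.

Finally, $\bar E$ averages $Mb$ independent centered operators whose Hilbert–Schmidt norms are at most $2$ and have second moment at most $1$. Expanding the fourth moment gives $\mathbb E\|\bar E\|^4\le7/(Mb)^2$. Combining this with (8) proves the second bound. ∎

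*Proof of Theorem 2(c).* If $C$ is large enough, then $n\ge6$ and $\sigma\le\delta/12$. Take $k=\lceil\log_2(12\sqrt M)\rceil$. Since $Mb\ge N/2$, we have $\epsilon_N^2\le16/((1-\rho)^2\lambda N)$, and Theorem 6 applies. ∎

## 6 Lower bound

We hide one sign at the end of a chain of rare features. Learning it requires a chain of linked samples that runs through all of these features. Common decoy features create many chains that look the same and carry random signs.

Take $c=10^{-6}$ and fix $\varepsilon\in(0,1)$. All statements below are for sufficiently large $N$. Put
$$k=\lfloor(1-\varepsilon)\kappa_N\rfloor,\qquad q=\frac{k^{-\beta}}{\log k},\qquad d=4n\Delta^2,\qquad T=\Big\lfloor\frac1{2\lambda}\Big\rfloor,\qquad p=\frac\lambda2,$$
$$\bar m=2\lceil\log N\rceil,\qquad V=70\sqrt{d/\lambda},\qquad\gamma=\frac1{4\sqrt{\bar mN}\,(Vq)^{k+1}}.$$
Then $T\ge1/(3\lambda)\ge12d$, $kq\to0$ and $\gamma=N^{-\varepsilon/2+o(1)}$.

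### 6.1 Two distributions

There are $k$ *light* labels $1,\dots,k$. The *heavy* labels are $0$, $k+1$, $T$ decoys and a blank. Give label $0$ weight $\pi_0=3\lambda$, and give label $k+1$ and each decoy weight $p$. The blank gets the weight that makes the total equal to one. Associate orthonormal vectors $e_\ell$ with the non-blank labels, and the zero vector with the blank.

A sample has two *slots*, each carrying a label and a sign. The ordered label pair has probability $W(\ell,\ell')/Z$, where $W$ is symmetric and
$$W(\ell,\ell')=\begin{cases}\pi_\ell\pi_{\ell'}&\text{if both are heavy},\\ q\,\pi_{\ell'}&\text{if $\ell$ is light and $\ell'$ is heavy},\\ q&\text{if both are light and }|\ell-\ell'|=1,\\0&\text{otherwise.}\end{cases}$$
The normalizing constant satisfies $1\le Z\le1+4kq$.

Given the labels, the signs $s,s'\in\{\pm1\}$ have probability $(1+\mathrm{bias}\cdot ss')/4$. For $\theta=\pm1$, the bias is

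- $1$ for the labels $\{i,i+1\}$ with $0\le i<k$;
- $\theta\gamma$ for the labels $\{k,k+1\}$;
- $0$ otherwise.

The feature vector is $\phi=\frac12(se_\ell+s'e_{\ell'})$, and the anchor is $h=e_0$. Let $\mathbb P_\theta$ be the law of all labels and signs of $N$ independent samples.

**Lemma 8.** *Both distributions satisfy Assumption 2. Moreover $e_{k+1}^\top\Pi h=\theta\psi$, where $\psi$ does not depend on $\theta$ and $\psi\ge\gamma\lambda^2(q/(5\lambda))^{k+1}$.*

*Proof.* The covariance is diagonal on the decoys and tridiagonal on $0,\dots,k+1$. Its diagonal entries are $(1+o(1))\pi_\ell/2$ for non-blank heavy labels and at most $3q/2$ for light labels. Also $\Sigma_{i,i+1}=\mathrm{bias}\cdot W(i,i+1)/(2Z)$, so the off-diagonal part has norm at most $q$.

By Weyl's inequality, one eigenvalue is $3\lambda/2+o(1)$, the next $T+1$ are $\lambda/4+o(1)$, and the remaining $k$ are at most $3q$. Assumption 2 follows, since $k(3q/\lambda)^{1/\beta}\to0$ and $T+4\le1/\lambda$.

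The corner entry of the resolvent of a tridiagonal matrix is the product of its superdiagonal entries divided by its characteristic polynomial. Taking the residue at $\lambda_1$ gives
$$e_{k+1}^\top\Pi e_0=\frac{\theta\gamma\,\pi_0\,p\,(q/(2Z))^{k+1}}{\prod_{\lambda'}(\lambda_1-\lambda')}.$$
Here $\lambda'$ ranges over the other $k+1$ eigenvalues of the tridiagonal block, so each factor of the denominator lies in $(0,2\lambda]$. The spectrum does not depend on $\theta$, because $e_{k+1}\mapsto-e_{k+1}$ exchanges the two covariances. ∎

### 6.2 The observations are close in law

Let $O$ consist of the kernel values of all linked pairs together with the coordinates $e_0^\top\phi$ and $e_{k+1}^\top\phi$ of every sample. For any local method, $e_{k+1}^\top\hat w$ is a possibly randomized function of $O$.

Two distinct slots are *adjacent* if their samples are equal or linked. Each slot has at most $2n(\Delta^2+1)\le d$ neighbors. In a graph of degree at most $d$, at most $d^{2m-3}$ connected sets of size $m\ge2$ contain a given vertex, since a walk of length $2m-3$ covers such a set.

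A *class* is a maximal connected set of slots with the same light label. A kernel value depends only on which adjacent slots share a non-blank label and on the products of their signs. Hence $O$ is unchanged by the following operations:

- **(I1)** flipping all signs in a class;
- **(I2)** giving a class a decoy label that no adjacent slot carries.

Join two classes when they contain the two slots of one sample. The resulting connected unions of classes are *components*. An *end* is a sample with labels $\{k,k+1\}$, and it belongs to the component of its light slot. A component is *rooted* if it contains the light slot of a sample with labels $\{0,1\}$. It is *active* if it is rooted and has at most $\bar m$ slots. An end is active if its component is.

For $t\in[-1,1]$, define $\mathbb Q_t$ like $\mathbb P_{+1}$, except that active ends have bias $t\gamma$. Given all labels, the sign pairs of different samples remain independent. Clearly $\mathbb Q_1=\mathbb P_{+1}$.

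**Lemma 9.** *The laws of $O$ under $\mathbb Q_{-1}$ and $\mathbb P_{-1}$ have total variation distance $o(1)$.*

*Proof.* A component with more than $\bar m$ slots yields a connected set of $j=\lceil\log N\rceil$ samples, each with a light slot. This has probability at most $N(4kqd^2)^j=o(1)$.

Condition on labels with no such component, so that the rooted components are exactly the active ones. Flip every sign in every unrooted component. By (I1), this preserves $O$. It also preserves the sign product of each sample with two light slots. A sample with exactly one flipped slot has bias zero unless it is an end, in which case its bias is reversed. The flip therefore carries the conditional law under $\mathbb P_{-1}$ to that under $\mathbb Q_{-1}$. ∎

**Lemma 10.** *For every function $f$ of $O$ with $|f|\le1$,*
$$\Big|\frac{d}{dt}\mathbb E_{\mathbb Q_t}f\Big|\le\gamma\sqrt{\bar mN}\,(Vq)^{k+1}=\frac14 .$$

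*Proof.* All expectations are under $\mathbb Q_t$. Let $\chi_x$ be the product of the two signs of sample $x$. Differentiation gives
$$\frac d{dt}\mathbb Ef=\gamma\sum_x\mathbb E\Big[\mathbf 1\{x\text{ is an active end}\}\,\frac{\chi_x}{1+t\gamma\chi_x}\,f\Big].\tag{9}$$

*Step 1: routes and shapes.* An active end $x$ has a *route*: distinct classes $\Gamma_1,\dots,\Gamma_L$ and distinct samples $x_0=x,x_1,\dots,x_L$ such that

- $\Gamma_i$ contains a slot of $x_{i-1}$, called its entry, and a slot of $x_i$, called its exit;
- $x_L$ has labels $\{0,1\}$.

The class labels move from $k$ to $1$ in steps of $\pm1$, so $L\ge k$. Choose one route for each active end by a fixed rule that depends only on the labels.

The *shape* of the route records $L$, the class labels, the sizes $m_i=|\Gamma_i|\ge2$, and the rank of each exit within its class under a fixed ordering of all slots. Fix a shape until Step 5. Call $\Gamma_i$ *small* if $m_i\le6$, and let $L_b$ be the number of route classes that are not small.

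Given $x$ and the shape, the classes can be positioned in at most $2\prod_id^{2m_i-3}$ ways. They meet the $L+1$ route samples and at least $\frac12\sum_i(m_i-2)$ other samples. A given slot carries a given light label with probability at most $3q$. By independence of the labels of different samples,
$$\Pr(x\text{ is an active end with this shape})\le2(3q)^{L+1}\prod_id^{2m_i-3}(3q)^{(m_i-2)/2}.\tag{10}$$

*Step 2: replacing the route by decoys.* Let $\omega$ be a configuration of labels and signs in the event (10). Process the small route classes in order. Give each one a uniformly chosen decoy label that is not currently carried by an adjacent slot, and keep all signs. There are at least $T-6d\ge T/2$ choices each time. By (I2), the resulting configuration $\omega'$ has the same observation $O$.

The original configuration is determined by $\omega'$, $x$ and the shape. Indeed, every $\Gamma_i$ is still a maximal connected set of equally labelled slots. The slot of $x$ not labelled $k+1$ identifies $\Gamma_1$. The recorded rank identifies its exit, the other slot of that sample identifies $\Gamma_2$, and so on. The shape then restores the labels.

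On the support of $\mathbb Q_t$ we may therefore define
$$r_x(\omega')=\frac{\mathbb Q_t(\omega)\Pr(\omega\to\omega')}{\mathbb Q_t(\omega')},\qquad g_x=\frac{r_x\chi_x}{1+t\gamma\chi_x},$$
with $r_x=0$ when there is no preimage. Relabelling preserves the support, since a decoy may be paired with any label and every changed bias has absolute value at most $\gamma$. The contribution of this shape to (9) is $\gamma\,\mathbb E[f\sum_xg_x]$, and $\mathbb Er_x$ equals the probability in (10).

*Step 3: the size of $r_x$.* In the ratio of label probabilities, each relabelled slot contributes $1/p$, and each sample that loses all of its light slots contributes $q$. At least $L+1-2L_b$ route samples lose all of their light slots.

In the ratio of sign probabilities, each sample with a relabelled slot contributes at most $2$, because its new bias is zero. The only other biases that can change are those of ends in the original component. Together these contribute at most $((1+\gamma)/(1-\gamma))^{\bar m}\le2$. Including the transition probability, we obtain
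$$r_x\le2q^{L+1-2L_b}\prod_{i:\,m_i\le6}\frac2T\Big(\frac2p\Big)^{m_i}.\tag{11}$$
Since $\mathbb Eg_x^2\le2(\sup r_x)\,\mathbb Er_x$, the bounds (10) and (11) give
$$\mathbb Eg_x^2\le24\,q^{2L+2}\prod_{i=1}^L\nu(m_i),\tag{12}$$
where
$$\nu(m)=3d^{2m-3}(3q)^{(m-2)/2}\times\begin{cases}(2/T)(2/p)^m,&m\le6,\\q^{-2},&m\ge7.\end{cases}$$

*Step 4: cancellation between ends.* Condition on the labels of $\omega'$. If $g_x$ is not identically zero, it depends only on the signs of the samples meeting the original component. Call this set $\mathcal N_x$. It contains $x$ and has at most $\bar m$ elements.

The signs of $x$ enter $\mathbb Q_t(\omega)$ only through the factor $(1+t\gamma\chi_x)/4$. Thus $\mathbb Q_t(\omega')g_x(\omega')$ equals $\chi_x$ times a quantity that does not depend on those signs. Consequently $g_x$ has mean zero given the labels and all other signs.

It follows that the conditional mean of $g_xg_{x'}$ vanishes unless $x\in\mathcal N_{x'}$ and $x'\in\mathcal N_x$. Applying $2g_xg_{x'}\le g_x^2+g_{x'}^2$ to the remaining pairs gives
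$$\mathbb E\Big(\sum_xg_x\Big)^2\le\bar m\sum_x\mathbb Eg_x^2.\tag{13}$$

*Step 5: summing over shapes.* For given sizes $m_1,\dots,m_L$, there are at most $2^L\prod_im_i$ shapes. By (9), (12), (13) and the Cauchy–Schwarz inequality,
$$\Big|\frac d{dt}\mathbb Ef\Big|\le\gamma\sqrt{24\bar mN}\;q\sum_{L\ge k}\Big(2q\sum_{m\ge2}m\sqrt{\nu(m)}\Big)^L .$$
We have $\nu(2)=24d/(Tp^2)\le288d/\lambda$. Since $d$ and $\lambda$ are fixed, $\sum_{m\ge3}m\sqrt{\nu(m)}=O(q^{1/4})$. The expression in parentheses is therefore at most $Vq$, which tends to zero. The series is at most $2(Vq)^k$, and $2\sqrt{24}\le V$. This proves the lemma. ∎

*Proof of Theorem 2(b).* Integrate Lemma 10 over $[-1,1]$ and apply Lemma 9. The laws of $O$ under $\mathbb P_{+1}$ and $\mathbb P_{-1}$ then have total variation distance at most $1/4+o(1)\le1/2$.

Every real number $a$ satisfies $(a-\psi)^2+(a+\psi)^2\ge2\psi^2$. Integrating against the minimum of the two laws shows that any estimate of $\theta\psi$ from $O$ has mean squared error at least $\psi^2/2$ for one value of $\theta$. By Lemma 8,
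$$\mathcal R_N\ge\frac{\psi^2}2\ge\frac{\lambda^4}{32\bar mN}(5\lambda V)^{-2(k+1)}\ge\frac{\lambda^4}{32\bar mN}\Big(\frac{2c}{n\Delta^2\lambda}\Big)^{k+1},$$
where we used $(5\lambda V)^2=490000\,n\Delta^2\lambda$. The base is at least $2$, and $\bar m=e^{o(k)}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 7 Conclusion

The mismatch between local feature spans does not limit what a network can learn. When local solutions are added, one exchange of data between neighbors and four samples per node give risk $N^{-1+o(1)}$ on every connected network. For bounded degree and fixed relative gap, the rate $1/N$ is attained above a local sample size of order $1/\lambda$. Below that size, the best local method loses a factor $\Theta(1/(n\lambda))^{(1+o(1))\kappa_N}$.

The results are theoretical, and the constants have not been optimized. The lower bound concerns methods that access the data only through kernel values. The exact dependence of the threshold on the degree and on a vanishing relative gap remains open.
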